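# Estimating Hitting Times Without a Mixing Promise

Claude

*Autonomous unpublished manuscript*

## Abstract

The hitting time $H(u,v)$ is the expected time a random walk takes to travel from $u$ to $v$. Known local algorithms for it are given a bound on how fast the graph mixes, and they lose their guarantee when that bound is false.

We ask what it costs to be correct on every graph and fast on those that happen to mix quickly. For constant relative error on a graph with $m$ edges and unknown relaxation time $\tau$, the answer is $\widetilde\Theta(\min\{m,\,m^{3/4}\sqrt\tau\})$ local queries. If random edges can also be sampled, it is $\widetilde\Theta(\min\{m,\,m^{2/3}\sqrt\tau\})$. In contrast, the commute time $H(u,v)+H(v,u)$ needs only $\widetilde O(\sqrt{m\tau})$ queries. Our algorithm uses chip-firing to obtain an error bound whose hypothesis can be tested. Our lower bound hides part of an expander in a dead end near $u$.

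## 1 Introduction

Random walks are a basic tool for measuring proximity in networks. On a network too large to read, their statistics must be estimated from a small explored region.

Haris, Spaeh, Dragazis and Tsourakakis [11] gave local estimators for the hitting time. These take the mixing time or the spectral gap as input. As those authors point out, a user who cannot read the graph has no way to compute these parameters. A wrong value is especially harmful for hitting times, since the mean can be dominated by rare walks that fall into a trap no sample has seen.

We therefore study the following question.

> *How much of a rapidly mixing graph must an algorithm see before it can stop and report $H(u,v)$, if it also has to be correct on graphs that mix slowly?*

Expansion can be tested with about $\sqrt m$ queries, so one might expect that to be the answer. We show that $\sqrt m$ suffices for the round trip between $u$ and $v$, but that the one-way trip costs polynomially more.

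**Related work.** The closest work is [11, Section 4.1], which proposes replacing the spectral gap by a mixing tester. The bound for that tester exceeds $n^{5/3}$ on $n$ vertices, and its use still rests on a convergence assumption. The method is developed for effective resistance, with the suggestion that hitting times behave alike. The lower bound in [11] applies only to averages of sampled walks.

Local estimation of effective resistance with a promised gap was studied in [2, 16]. Its query complexity for additive error was recently settled by Cui, Wei and Yang [6]. For graphs that do not expand, strong lower bounds are known [5]. Ben-Hamou, Oliveira and Peres [3] gave a self-stopping algorithm that, given $m$, estimates the $\ell_2$ mixing time $t$ from a vertex in $\widetilde O(t^{3/4}\sqrt m)$ steps. Our requirement is that of the testable and instance-adaptive algorithms of Eden, Rubinfeld and Vasilyan [7], who removed an arboricity promise from triangle counting.

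We borrow several tools. Chip-firing was studied on graphs in [4] and related to hitting times in [14]. Our version is an integer form of local push [1, 6]. Combining a push phase with walks follows [13]. Testing mixing through an $\ell_2$ norm, and comparing one random expander with two, are ideas of Goldreich and Ron [9, 10]. Lower bounds for estimating the size of a graph by crawling appear in [3, 12].

**Our Results.** The algorithms below know $m$ but nothing about the relaxation time $\tau$. All bounds are capped at $m$.

1. We estimate $H(u,v)$ to relative error $\varepsilon$ with $\widetilde O(m^{3/4}\sqrt\tau/\varepsilon^3)$ local queries, or $\widetilde O(m^{2/3}\sqrt\tau/\varepsilon^3)$ queries when edges can be sampled (Theorem 4.4).
2. For constant $\varepsilon$, both bounds are optimal up to logarithms over the whole range of $m$ and $\tau$, against all algorithms (Theorem 5.1).
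3. We estimate commute times and effective resistances with $\widetilde O(\sqrt{m\tau}/\varepsilon^4)$ local queries (Theorem 3.4). Thus the asymmetry of hitting times has a polynomial cost.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $m$ edges, degrees $d(x)$ and Laplacian $L=D-A$. The volume of a set is the sum of its degrees. The walk has transition matrix $P=D^{-1}A$, lazy version $\bar P=(I+P)/2$ and stationary distribution $\pi=d/2m$. We write $\pi(f)=\sum_x\pi(x)f(x)$.

**Definition 2.1 (Relaxation Time).** Let $\tau=1/(1-\lambda_2(P))$. Equivalently, $\tau$ is the least constant such that, for every $f$,
$$\min_{c}\sum_x d(x)(f(x)-c)^2\le\tau\sum_{xy\in E}(f(x)-f(y))^2 .$$
Since $\tau=O(t_{\rm mix})$, our upper bounds also hold with the mixing time in place of $\tau$.

**Definition 2.2 (Query Models).** In the *local model*, an algorithm starts from $u\ne v$ and may ask for the degree or the $i$-th neighbor of any vertex it has seen. In the *augmented model*, it may query any vertex, test any pair for adjacency, and sample uniform edges.

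**Definition 2.3 (Promise-Free Estimator).** An estimator is *promise-free* if, given $m,u,v$ and $\varepsilon\in(0,1/2]$, it achieves relative error $\varepsilon$ with probability at least $2/3$ on every connected graph with $m$ edges.

Fix the target $v$, put $h(x)=H(x,v)$, and let $R$ denote effective resistance. Let $\phi_x$ solve $L\phi_x=\mathbf e_x-\mathbf e_v$ with $\phi_x(v)=0$. We use the following standard facts.

- We have $0\le\phi_x\le\phi_x(x)=R(x,v)=\langle L\phi_x,\phi_x\rangle$, and $\phi_x$ changes by at most $1$ across an edge.
- For every $f$, we have $\langle Lf,\phi_x\rangle=f(x)-f(v)$.
- Before hitting $v$, a walk from $x$ makes $d(y)\phi_x(y)$ expected visits to $y$. Hence $h(x)=2m\,\pi(\phi_x)$. Its number of visits to $x\neq v$ is geometric with mean $d(x)R(x,v)$.
- We have $H(u,v)+H(v,u)=2mR(u,v)$. Resistance is a metric and can only grow when edges are deleted.

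The second bound below is known up to its constant (see [15]).

**Lemma 2.4.** *We have $R(x,v)^2\le2H(x,v)$ and $R(x,v)\le8\sqrt\tau$.*

*Proof.* Write $R=R(x,v)$ and take a path $x=x_0,x_1,\dots,v$. Then $\phi_x(x_i)\ge R-i$, so $h(x)\ge\sum_{i\geq0}(R-i)^+\ge R^2/2$.

For any $c$, one end of the path has $|\phi_x-c|\ge R/2$. So at least $R/4$ vertices have $|\phi_x-c|\ge R/4$, and Definition 2.1 gives $R^3/64\le\tau R$. ∎

**Rounds.** Set $\delta=\varepsilon/20$ and $b=\lceil C\ln m\rceil$ for a large constant $C$. "With high probability" means with probability $1-O(1/b)$. We assume that $m$ is large and $\varepsilon\ge1/m$, since otherwise we read the graph.

Our algorithms try the guesses $t=1,4,16,\dots$ for $\tau$, using the walk length $\ell=b^4t$. A guess is *valid* if $t\ge\tau$. Each round either answers or rejects, within a query budget proportional to $\sqrt t$. Once the budget exceeds $m$, we read the whole graph and answer exactly. We prove two properties of a round.

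- *Soundness:* on any graph, it returns an inaccurate answer with probability $O(1/b)$.
- *Completeness:* on a valid guess, it rejects with probability $O(1/b)$.

There are $O(\log m)$ rounds, so soundness makes the estimator promise-free. Budgets double, so completeness bounds the expected cost by a constant times the budget of the first valid round.

## 3 A Chip-Firing Perspective

A vertex *fires* by sending one chip to each neighbor. Place $M\le m$ chips on $v$, and repeatedly fire any vertex $x$ that holds at least $2d(x)$ chips.

A vertex that has fired keeps at least $d(x)$ chips forever. The fired vertices therefore have volume at most $M$. So the process uses $O(M)$ queries, and some vertex never fires. A neighbor of a vertex that fires finitely often also fires finitely often, so the process stops. The firing counts $w$ form a pile in the following sense.

**Definition 3.1 (Pile).** A *pile* of mass $M>0$ at $v$ is a function $w\ge0$ such that $\sigma=M\mathbf e_v-Lw$ satisfies $0\le\sigma\le2d$. We associate with it
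$$\widehat h(x)=\frac{2m}{M}\big(w(v)-w(x)\big),\qquad \rho=\frac\sigma d,\qquad \mu=\frac{\sigma}{M}\bar P^{\ell},\qquad g=\frac\mu\pi=\frac{2m}{M}\bar P^{\ell}\rho .$$
Here $\mu$ is a probability distribution, and the last equality is reversibility. The pile is *$\eta$-spread* if
$$\sum_{x:\,|g(x)-1|>\delta}|\mu(x)-\pi(x)|\le\eta .$$

A spread pile approximates every hitting time to $v$, however slowly the graph mixes.

**Lemma 3.2.** *If a pile is $\eta$-spread, then for every $x$,*
$$|\widehat h(x)-h(x)|\le\delta h(x)+\frac{2m\ell}{M}+2m\eta\,R(x,v).\tag{1}$$
*If the guess is valid, every pile satisfies $|g-1|\le m^{-3}$ and is therefore $0$-spread.*

*Proof.* Let $f=\frac12\sum_{i<\ell}\bar P^i\rho$. Then $0\le f\le\ell$ and $(I-P)f=\rho-\bar P^\ell\rho$. Multiplying by the degrees gives $Lf=\sigma-M\mu$, that is, $M\mu=M\mathbf e_v-L(w+f)$. Pairing with $\phi_x$, we get
$$M\mu(\phi_x)=(w+f)(v)-(w+f)(x).$$
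So $2m\,\mu(\phi_x)$ is within $2m\ell/M$ of $\widehat h(x)$.

Splitting $V$ according to whether $|g-1|\le\delta$ gives $|\mu(\phi_x)-\pi(\phi_x)|\le\delta\pi(\phi_x)+\eta R(x,v)$. This proves (1).

On a valid guess, $|\bar P^\ell(x,y)/\pi(y)-1|\le2me^{-\ell/2t}\le m^{-3}$ for all $x,y$. ∎

### 3.1 A Connection with Distribution Testing

The hypothesis of Lemma 3.2 can be checked in sublinear time. This is the only step of our algorithm that uses edge samples.

**Lemma 3.3.** *Given a pile of mass $M\le m$ and $\eta\in[\frac1{20m},1]$, there is a test that, with high probability, rejects if the pile is not $\eta$-spread and accepts if the guess is valid. It uses*
$$O\Big(\frac{b\,\ell m}{M\delta^2\eta^2}\Big)\text{ local queries,}\qquad\text{or}\qquad O\Big(\frac{b^2\ell m}{M\delta^2\eta}\Big)\text{ augmented queries.}$$

*Proof.* The function $Z=\frac{2m}M\rho$ is known everywhere and takes values in $[0,4m/M]$.

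*Local model.* Let $\chi=\pi((g-1)^2)$ and $\gamma=\delta\eta$. The sum in Definition 3.1 is at most $\chi/\delta$, so a pile that is not $\eta$-spread has $\chi>\gamma$. On a valid guess, $\chi\le\gamma/4$.

Let $Y$ be the endpoint of a lazy walk of length $2\ell$ started from $\sigma/M$. By reversibility, $\mathbb E Z(Y)=\pi(g^2)=1+\chi$. Average $O(bm/(M\gamma^2))$ independent copies of $Z(Y)$, and accept if the average is at most $1+\gamma/2$. The multiplicative Chernoff bound gives both claims.

*Augmented model.* Let $W=\{x:|g(x)-1|>\delta\}$. If the pile is not $\eta$-spread, then $\pi(W)+\mu(W)>\eta$. Draw $\lceil2b/\eta\rceil$ vertices from $\pi$ using random edges, and as many from $\mu$ using walks. Then one of them lies in $W$, except with probability $e^{-b}$.

For each drawn $x$, estimate $g(x)$ by averaging $Z$ over the endpoints of $O(bm/(M\delta^2))$ lazy walks of length $\ell$ from $x$. Accept if all estimates lie in $[1-\delta/2,1+\delta/2]$. By the Chernoff bound, a vertex of $W$ passes with probability at most $e^{-b}$. On a valid guess, each vertex fails with probability at most $e^{-b}$, and we take a union bound. ∎

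### 3.2 Effective Resistance Calculation

Build piles of mass $M$ at both $v$ and $u$, with estimates $\widehat h_v$ and $\widehat h_u$. Set $\widehat R=(\widehat h_v(u)+\widehat h_u(v))/2m$. If both piles are $\eta$-spread, adding two copies of (1) gives
$$|\widehat R-R(u,v)|\le(\delta+2\eta)R(u,v)+2\ell/M.\tag{2}$$

**Theorem 3.4.** *There is a promise-free estimator for $R(u,v)$, and hence for the commute time, that makes $\widetilde O(\sqrt{m\tau}/\varepsilon^4)$ local queries in expectation.*

*Proof.* In each round take $M=\lceil\sqrt{m\ell}\rceil$ and $\eta=\delta$, and reject unless both piles pass the test. If $\widehat R\ge2\ell/(\delta M)$, return $\widehat R$. By (2), its relative error is at most $5\delta$ when the piles are spread.

Otherwise, run $k=\lceil b/\delta^2\rceil$ walks from $u$ to $v$. Return their mean number of visits to $u$, divided by $d(u)$. These counts are geometric, so by Chebyshev's inequality this answer is accurate with high probability on any graph.

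Reject if the walks take more than $bkM/\delta$ steps in total. On a valid guess, (2) gives $H(u,v)\le2mR(u,v)=O(M/\delta)$, so this has probability $O(1/b)$ by Markov's inequality. The budget of the round is $\widetilde O(M/\delta^4)$. ∎

## 4 Hitting Times via Tested Piles

For a single hitting time, the last term of (1) can be much larger than $h(u)$. We handle it with a polynomially small $\eta$ and by checking resistances along the way. Set
$$\eta=\begin{cases}m^{-1/4}&\text{in the local model,}\\ m^{-1/3}&\text{in the augmented model,}\end{cases}\qquad M=\lceil\eta m\sqrt\ell\,\rceil,\qquad B=\frac{20M}\delta,\qquad\Lambda=\Big\lceil\frac{bB}{\delta^2}\Big\rceil .$$
Since $M^2\ge m\ell$, an $\eta$-spread pile of mass $M$ satisfies
$$|\widehat h(x)-h(x)|\le\delta h(x)+2M+2M\,R(x,v)/\sqrt\ell .\tag{3}$$

> **Algorithm 1: One round, with guess $t$**
>
> 1. Build and test piles of mass $M$ at $v$ and at $u$. Reject if a test fails or $\widehat R>\sqrt\ell/2$. Below, $w$ and $\widehat h$ belong to the pile at $v$.
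> 2. **If $2mw(v)/M\le B$:**
>    - Run complete walks from $u$ to $v$, one after another, until their total length is at least $\Lambda$.
>    - Reject as soon as the total exceeds $2\Lambda$, or a single walk visits some $x\ne v$ more than $b\sqrt t\,d(x)$ times.
>    - Return $\Lambda$ divided by the number of walks.
> 3. **Otherwise:**
>    - Starting with no chips off $v$, fire $v$ exactly $8\ell$ times. Let the other vertices fire by the usual rule, and delete chips that return to $v$. Reject if the fired volume would exceed $2M$.
>    - Let $S$ be the set of fired vertices other than $v$. Let $\theta\geq 0$ be the first time a walk $(X_i)$ from $u$ is outside $S$. Compute $\mathbb E\theta$ and the law of $X_\theta$ exactly from the explored edges.
>    - Reject if some possible value $x\ne v$ of $X_\theta$ has $\widehat h(x)<B/2$. Otherwise return $\mathbb E[\theta+\widehat h(X_\theta)]$.

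We begin with Step 2. Inequality (3) bounds hitting times only from vertices of moderate resistance. The limit on visits detects walks that go anywhere else.

**Lemma 4.1.** *If the pile at $v$ is $\eta$-spread, Step 2 is sound and complete.*

*Proof.* In this step $\widehat h\le B$ everywhere. By (3), $h(x)\le2B$ whenever $R(x,v)\le2\sqrt\ell$.

Let $F=\{x:R(x,v)>\sqrt\ell\}$. Consider the first time any walk is in $F$, say at $x$. The number of visits of that walk to $x$ is geometric with mean above $b^2\sqrt t\,d(x)$, so it respects the limit with probability at most $1/b$. Thus the probability that some walk meets $F$ and an answer is returned is at most $1/b$. In particular, we may assume $u\notin F$.

Let $\xi$ be the time for a walk from $u$ to reach $F\cup\{v\}$. Let $a=\mathbb E\xi$ and $p=\Pr[X_\xi\in F]$. For $i\le\xi$ we have $R(X_i,v)\le\sqrt\ell+1$, and so $h(X_i)\le2B$. The Markov property gives
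$$a\le h(u)\le a+2pB,\qquad \mathbb E\xi^2\le2\,\mathbb E\sum_{i<\xi}(\xi-i)\le4Ba .$$

Let $\xi_1,\xi_2,\dots$ be these times for an infinite sequence of walks, and let $\kappa$ be the first $k$ with $\xi_1+\dots+\xi_k\ge\Lambda$. For $k\le2\Lambda/a$, this sum has variance at most $8B\Lambda\le8\delta^2\Lambda^2/b$. Also $a\le2B\le\delta\Lambda/2$. Chebyshev's inequality at $k=\lfloor(1\pm\delta)\Lambda/a\rfloor$ shows that $\kappa\in(1\pm\delta)\Lambda/a$ with high probability.

If no walk run by the algorithm meets $F$, the answer is $\Lambda/\kappa$. There are two cases.

- If $2pB\le\delta a$, this answer has relative error at most $3\delta$ with high probability.
- If $2pB>\delta a$, the first $\lceil\Lambda/2a\rceil$ walks all avoid $F$ with probability at most $e^{-\delta\Lambda/4B}\le e^{-b}$. So an answer is returned with probability only $O(1/b)$.

This proves soundness. On a valid guess, Lemma 2.4 gives $R\le8\sqrt t$ everywhere, and so $h\le2B$ everywhere. A given walk exceeds the limit at a given vertex with probability at most $e^{-b/8}$. We take a union bound over at most $\Lambda\le m$ walks and $m+1$ vertices. Finally, the walk in progress at time $\Lambda$ lasts another $\Lambda$ steps with probability at most $2B/\Lambda=O(1/b)$. ∎

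Next we show that the set $S$ in Step 3 has small resistance to $v$, whether or not the guess is valid.

**Lemma 4.2.** *Run to completion, the process in Step 3 yields a pile $w_0$ of some mass $M_0$, and its fired vertices have volume at most $2M_0$. Every vertex $x$ in or adjacent to $S$ has $R(x,v)\le4\sqrt\ell$.*

*Proof.* A neighbor of $v$ fires finitely often, because each of its firings deletes a chip. Termination follows as before. Let $w_0$ count firings and let $M_0$ be the number of remaining chips. The final configuration is $M_0\mathbf e_v-Lw_0$, since the two agree off $v$ and have the same sum. Each $x\in S$ holds at least $d(x)$ chips, and each neighbor of $v$ holds at least one. This gives the volume bound.

Let $G_0$ be the connected graph formed by the edges that meet $S\cup\{v\}$. Write $d_0$, $L_0$ and $\phi^0_x$ for its degrees, Laplacian and potentials. Every vertex $y\ne v$ of $G_0$ satisfies $-L_0w_0(y)\ge d_0(y)$. For $y\in S$, the left side is its number of chips. For any other $y$, we have $w_0(y)=0$ and all its neighbors in $G_0$ have fired. Therefore
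$$H_{G_0}(x,v)=\langle d_0,\phi_x^0\rangle\le-\langle L_0w_0,\phi^0_x\rangle=w_0(v)-w_0(x)\le8\ell .$$
Applying Lemma 2.4 in $G_0$ gives $R(x,v)^2\le R_{G_0}(x,v)^2\le16\ell$. ∎

**Lemma 4.3.** *If both piles from Step 1 are $\eta$-spread, any answer from Step 3 is accurate. On a valid guess, Step 3 does not reject.*

*Proof.* We have $2\ell/M\le\sqrt\ell/4$. So (2) and the check on $\widehat R$ give $R(u,v)\le\sqrt\ell$.

Any possible value $x\ne v$ of $X_\theta$ is either $u$ or adjacent to $S$, so $R(x,v)\le4\sqrt\ell$. By (3) and the final check,
$$|\widehat h(x)-h(x)|\le\delta h(x)+10M\le\delta h(x)+\delta\widehat h(x).$$
Thus $\widehat h(x)\in(1\pm3\delta)h(x)$. Accuracy follows from $\widehat h(v)=h(v)=0$ and $h(u)=\mathbb E[\theta+h(X_\theta)]$.

Now let the guess be valid, so that (1) holds with $\eta=0$ for both $w$ and $w_0$. Let $h^*=\max h$ and $e_0=2m\ell/M_0$.

Some vertex has $w=0$, and there $\widehat h>B$. Hence $(1+\delta)h^*\ge B-2M$, so $h^*\ge0.94B$. The estimate from $w_0$ is at most $8e_0$ everywhere, so $(1-\delta)h^*\le9e_0$ and $e_0\ge0.099B$. Since $m\ell\le M^2$, this gives $M_0\le M$, and the volume check passes.

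Outside $S\cup\{v\}$, the estimate from $w_0$ equals $8e_0$. There $(1+\delta)h(x)\ge7e_0$, so $h(x)\ge0.65B$. Hence $\widehat h(x)\ge(1-\delta)h(x)-2M>B/2$, and the final check passes. ∎

Combining the lemmas gives our main upper bound.

**Theorem 4.4.** *There is a promise-free estimator for $H(u,v)$ whose expected number of queries is*
$$\widetilde O\big(\min\{m,\ m^{3/4}\sqrt\tau/\varepsilon^3\}\big)\ \text{ in the local model,}\qquad\widetilde O\big(\min\{m,\ m^{2/3}\sqrt\tau/\varepsilon^3\}\big)\ \text{ in the augmented model.}$$

*Proof.* On a valid guess, (2) and Lemma 2.4 give $\widehat R\le9\sqrt t+\sqrt\ell/4\le\sqrt\ell/2$. Together with Lemmas 3.3, 4.1 and 4.3, this shows that a round is sound and complete. In either model, our choice of $\eta$ makes the tests cost $\widetilde O(M/\delta^2)$. Chip-firing costs $O(M)$, and the walks cost $O(\Lambda)=\widetilde O(M/\delta^3)$. ∎

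**Remark.** If the guess were known to be valid, the tests could be skipped and the same round would work with $\eta=m^{-1/2}$. The excess of the exponents $3/4$ and $2/3$ over $1/2$ is thus the cost of verification.

## 5 The Optimality of Algorithm 1

Both exponents are necessary, and so is the factor $\sqrt\tau$.

**Theorem 5.1.** *For all sufficiently large $m_0$ and $\tau_0$, and for each of the two models, there is $m=\Theta(m_0)$ with the following property. Every promise-free estimator for hitting times with $\varepsilon=1/2$ makes, on some graph with $m$ edges and $\tau\le\tau_0$, an expected number of queries that is*
$$\Omega\big(\min\{m,\ m^{3/4}\sqrt{\tau_0}\}\big)\ \text{ in the local model,}\qquad\Omega\big(\min\{m,\ m^{2/3}\sqrt{\tau_0}\}\big)\ \text{ in the augmented model.}$$
*This holds even if the estimator is also given the number of vertices.*

The proof is in Appendix A. We join $u$ to $v$ by many parallel arms and place a large expander behind $v$. In a second graph, a small part of the expander is split off and attached to a broken arm, where it traps walks from $u$. To tell the graphs apart, an algorithm must find the broken arm or notice the split. A local algorithm can notice the split only through a slightly higher collision rate. Edge samples can land in the trap itself, which accounts for the smaller exponent.

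## Limitations

We count queries rather than arithmetic operations, and we have not optimized the dependence on $\varepsilon$ or the logarithmic factors. We assume that $m$ is known, as do the algorithms of [11], which use $\pi(v)$. Our hard graphs have a few vertices of large degree, so graphs of bounded degree may be easier.

## 6 Conclusion

We determined, up to logarithms, the query complexity of estimating a hitting time without trusting a mixing bound, and showed that it exceeds that of the commute time. It remains open to find the exponent when vertices can be sampled but edges cannot. Our results place it between $2/3$ and $3/4$.

## Appendix A: Lower Bound on the Number of Queries

### A.1 Preliminaries

We use Friedman's theorem [8]: as the even number $N$ grows, the union of three independent uniform perfect matchings on $N$ points has second adjacency eigenvalue at most $2.9$ with probability tending to $1$.

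**Parameters.** Fix a small constant $c>0$, and then a much smaller constant $c_0>0$. Choose a perfect square $t=r^2$, put $N=2\lceil m_0/t\rceil$, and choose $K$, as follows.

| Model | $t$ is the largest square at most | $K$ |
|---|---|---|
| local | $c_0\min\{\tau_0,m_0^{1/2}\}$ | $\lfloor N^{3/4}t^{1/4}\rfloor$ |
| augmented | $c_0\min\{\tau_0,m_0^{2/3}\}$ | $\lfloor N^{2/3}t^{1/6}\rfloor$ |

Set
$$\Delta=2\lceil50K/r\rceil,\qquad q=\lfloor cK\rfloor,\qquad Q=qt/1200 .$$
Taking $c_0$ small makes $K/N$ as small, and $K/r$ as large, as we wish. In particular, $\Delta\le101K/r\le N/8$. The quantity $Q$ has the order claimed in Theorem 5.1.

**Skeleton.** There are $N$ *core hubs* $1,\dots,N$, each with $t+3$ pendant neighbors called *ports*. The first $K$ core hubs are *marked* and are adjacent to $v$. For each $i\le K$ there are two *arm hubs* $\alpha_i$ and $\beta_i$, each with $t+1$ ports. A separate path of $r$ edges joins $u$ to each $\alpha_i$, and each $\beta_i$ is adjacent to $v$.

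**Links.** All other edges join two ports and are called *links*. Choose uniformly an ordered triple of distinct *live* ports at each core hub, and one live port at each arm hub. Link the live ports of $\alpha_i$ and $\beta_i$. Given perfect matchings $C_1,C_2,C_3$ of $[N]$, link the $j$-th live port of each core hub $x$ to that of $C_j(x)$. We call $j$ the *color* of this link.

We consider three distributions on the resulting simple graphs.

- In $\mathcal Y$, the matchings are independent and uniform.
- In $\mathcal D$, a uniform set $T$ of $\Delta$ unmarked hubs is chosen. The matchings are independent and uniform among those that preserve $T$.
- In $\mathcal N$, we start from $\mathcal D$ and choose a uniform arm $i$ and a uniform non-live port $z$ of a hub in $T$. We delete the link of arm $i$, and link the live port of $\alpha_i$ to $z$.

All these graphs have the same vertices and the same number $m=\Theta(Nt)$ of edges. Graphs from $\mathcal D$ are disconnected and serve only as an intermediate step.

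**Lemma A.1.** *With probability at least $0.99$, a graph from $\mathcal Y$ is connected, with $\tau\le\tau_0$ and $H(u,v)\le35t$. With probability at least $0.98$, a graph from $\mathcal N$ is connected, with $H(u,v)\ge200t$.*

*Proof.* Apply Friedman's theorem on $[N]$ for $\mathcal Y$, and on $T$ and its complement for $\mathcal N$. This gives connectivity with the stated probabilities.

In $\mathcal Y$, each arm is a path of $r+4$ edges carrying current $1/K$, and $\phi_u$ vanishes on the core. Summing $d(y)\phi_u(y)$ gives $H(u,v)=(r+4)^2+10t\le35t$.

In $\mathcal N$, the hubs of $T$ and their ports lie in a dead end attached at $u$. They have volume at least $2\Delta t$ and potential $(r+4)/(K-1)$. Hence $H(u,v)\ge2\Delta tr/K\ge200t$.

It remains to bound $\tau$ in $\mathcal Y$. Shift $f$ to have mean zero on the core hubs, and let $\mathcal E=\sum_{xy\in E}(f(x)-f(y))^2$. We bound $f$ on each part in turn.

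- Matching edges correspond to edge-disjoint paths of length three. Expansion therefore gives $\sum_{x\in[N]}f(x)^2=O(\mathcal E)$.
- The edges from $v$ to the marked hubs then give $Kf(v)^2=O(\mathcal E)$.
- The paths of length four from $v$ to the $\alpha_i$ give $\sum_i\big(f(\alpha_i)^2+f(\beta_i)^2\big)=O(\mathcal E)$.
- Comparing each port with its hub, the sum of $f^2$ over all ports is $O(t\mathcal E)$.
- A vertex $y$ on the path from $u$ to $\alpha_i$ has $f(y)^2\le2f(\alpha_i)^2+2r\mathcal E_i$, where $\mathcal E_i$ is the part of $\mathcal E$ on that path. Summing over all paths, with $u$ counted $K$ times, gives $O(r^2\mathcal E)$.

Hubs have degree $O(t)$, so $\sum_xd(x)f(x)^2=O(t\mathcal E)$. Thus $\tau=O(t)$, which is at most $\tau_0$ for small $c_0$. ∎

A *core query* asks for $C_j(x)$. In the local model, $x$ must be marked or have appeared as an earlier answer.

**Lemma A.2.** *For any strategy making at most $q$ core queries, the transcripts under $\mathcal Y$ and $\mathcal D$ are within total variation distance $0.02$. Under $\mathcal D$, with probability at least $0.98$, at most $\Delta/100$ hubs of $T$ appear in the transcript.*

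*Proof.* We may assume that the strategy is deterministic and makes exactly $q$ queries, each revealing a new colored edge.

*Local model.* No hub of $T$ is ever reached. At most $2K$ hubs are known at any time. Consider a query $C_j(x)$ made after $i$ edges of color $j$ have been revealed. Each other known hub that is still unmatched in color $j$ is the answer with probability
$$\frac1{N-1-2i}\ \text{ under }\mathcal Y,\qquad\frac1{N-\Delta-1-2i}\ \text{ under }\mathcal D.$$
Otherwise, by symmetry, the answer is a uniform unknown hub in both cases.

Let $p$ and $p'$ be the respective probabilities that the answer is a known hub. Then $p\le4K/N$ and $0\le p'-p\le2p\Delta/N$. The Kullback–Leibler divergence of this answer is zero if $p=0$, and otherwise at most
$$\frac{(p'-p)^2}{p(1-p)}\le\frac{32K\Delta^2}{N^3}.$$
By the chain rule, the total divergence is $O(cK^4/(tN^3))=O(c)$. Pinsker's inequality finishes this case.

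*Augmented model.* Now let $p=\Delta/N$. Fix a transcript that is possible under $\mathcal Y$, viewed as a colored multigraph $F$ with $q$ edges. Let $U$ be its set of unmarked hubs, and let $a=|U|\le2q$.

Call a component of $F$ *free* if it is a tree with no marked hub, and let $J$ be the number of free components. Every other component has at least as many edges as unmarked hubs, so $a-q\le J$.

Let $I$ be a set of $k$ free components containing $s\le200qp$ hubs in total, and hence $s-k$ edges. Let $E_I$ be the event that $T\cap U$ consists of exactly these hubs. In terms of falling factorials,
$$\Pr[E_I]=\frac{(\Delta)_s\,(N-K-\Delta)_{a-s}}{(N-K)_a}\ge p^s\Big(1-\frac s\Delta\Big)^s\Big(1-\frac\Delta{N-2K}\Big)^{a-s}.$$

A uniform perfect matching on $N$ points contains $e$ given disjoint edges with probability $\prod_{i<e}(N-1-2i)^{-1}$. In each color, list the edges outside $T$ first. In the ratio $\Pr_{\mathcal D}[F\mid E_I]/\Pr_{\mathcal Y}[F]$, each of the $q-s+k$ outside edges then contributes at least $(1-p)^{-1}$. Each of the $s-k$ inside edges contributes at least $p^{-1}(1-2q/N)$. Multiplying,
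$$\frac{\Pr_{\mathcal D}[F,E_I]}{\Pr_{\mathcal Y}[F]}\ge p^k(1-p)^{a-q-k}\Big(1-\frac{s^2}\Delta-\frac{2qs}N-O\Big(\frac{qpK}N\Big)\Big).$$
All three error terms are $O(qK\Delta/N^2)=O(cK^3/(rN^2))=O(c)$. So the ratio is at least $0.99\,p^k(1-p)^{J-k}$.

The weight $p^k(1-p)^{J-k}$ is the probability of obtaining $I$ when each free component is selected independently with probability $p$. In that experiment $\mathbb Es\le2qp$, so the sets with $s\le200qp$ have total weight at least $0.99$. Summing over these sets gives
$$\Pr_{\mathcal D}\big[F,\ |T\cap U|\le200qp\big]\ge0.98\Pr_{\mathcal Y}[F].$$
Since $200qp\le\Delta/100$, summing over $F$ proves both claims. ∎

### A.2 The Lower Bound Proof

*Proof of Theorem 5.1.* Suppose an estimator makes at most $Q/100$ expected queries on every connected graph with $m$ edges and $\tau\le\tau_0$.

**From queries to probes.** Give the estimator the skeleton for free, and list each port's hub as its first neighbor. A *probe* of a port reveals its link, if any, together with the color of a core link. A degree, neighbor or adjacency query can be answered with at most one probe.

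An edge sample can also be simulated. Let $\lambda=3N/2+K$ be the number of links. With probability $1-\lambda/m$, return a uniform skeleton edge. Otherwise, probe uniform ports until a link is found. There are at most $m$ ports, so this takes at most $\frac\lambda m\cdot\frac m{2\lambda}\le1$ probe in expectation.

Probes whose answers are already known are answered from memory. Make the estimator give up if it needs more than $Q$ probes or finds more than $q$ links. Let $A$ be the event that it outputs a value at most $70t$.

**Under $\mathcal Y$.** The undiscovered live ports of a hub are uniformly placed among its unexamined ports. While fewer than $t/2$ probes have been made at a hub, a new probe there finds a link with probability at most $6/t$. At most $2Q/t$ hubs receive $t/2$ or more probes, and each has at most three links. So the expected number of links found is at most $12Q/t=q/100$.

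By Markov's inequality, each of the two limits costs probability at most $0.01$. With Lemma A.1, we get $\Pr_{\mathcal Y}[A]\ge2/3-0.03$.

**Under $\mathcal D$.** Under both $\mathcal Y$ and $\mathcal D$, a simulator that chooses the live ports itself can run the truncated estimator with at most $q$ core queries. In the local model, these obey the restriction in Lemma A.2. Hence $\Pr_{\mathcal D}[A]\ge2/3-0.05$.

**Under $\mathcal N$.** The run is the same as under $\mathcal D$ unless it probes $z$ or a live port of arm $i$. We bound these events under $\mathcal D$.

- The index $i$ is independent of the run, so a live port of arm $i$ is probed with probability at most $(q+1)/K$.
- The hub of $z$ is uniform in $T$. By Lemma A.2, it appears in the core transcript with probability at most $0.03$.
- Given the transcript and the simulator's randomness, the unmarked hubs outside the transcript are exchangeable. Each of their non-live ports equals $z$ with probability at most $1/(t(N-K-2q))$. So $z$ is probed at such a hub with probability at most $Q/(t(N-K-2q))$.

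For small $c$, these probabilities sum to at most $0.04$. Therefore $\Pr_{\mathcal N}[A]\ge2/3-0.09>1/2$.

On the other hand, by Lemma A.1, a graph from $\mathcal N$ is connected with $H(u,v)\geq200t$, except with probability $0.02$. On such a graph, any accurate answer is at least $100t$. Since the estimator is promise-free, $\Pr_{\mathcal N}[A]\le1/3+0.02$, a contradiction. ∎
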